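\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\uP}{\overline{P}}
\newcommand{\lP}{\underline{P}}
\newcommand{\uQ}{\overline{Q}}
\newcommand{\uL}{\overline{L}}
\newcommand{\lL}{\underline{L}}
\newcommand{\uC}{\overline{C}}
\newcommand{\lC}{\underline{C}}
\newcommand{\uE}{\overline{E}}
\newcommand{\lE}{\underline{E}}
\newcommand{\dd}{\mathrm{d}}

\title{A Sharp Bayes' Theorem for Upper Probabilities}
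\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserman and Kadane (1990) bounded the upper posterior probability of an event by a ratio of Choquet integrals. Caprio, Sale, H\"ullermeier and Lee (2023) extended the bound to sets of likelihoods through their pointwise envelopes. Envelopes ignore the constraints that tie together the values of a likelihood at different parameters, so that bound can be strict, and even vacuous, for a concave upper prior. We prove a tighter upper bound and a companion lower bound, with no boundedness or closedness assumption. The two coincide when the priors form the core of a concave upper probability and the likelihoods have a linking property. This property holds for bands and for location models whose noise law ranges over such a core, and it survives sums and products. For gross-error, quantile and bounded-perturbation noise, we express the exact upper posterior through four Choquet integrals. We also prove converses, which identify the priors and, under regularity conditions, the likelihood sets for which equality holds.
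\end{abstract}

\section{Introduction}\label{intro}

Bayes' rule turns a prior and a likelihood into a posterior. An agent who cannot commit to a single prior, or to a single sampling model, may apply the rule to every plausible pair and report the largest and smallest posterior probability of each event \citep{walley,berger}. One would like to know these two numbers without examining all the posteriors.

For a precise likelihood there are two classical answers. \citet{dh} treat intervals of measures. \citet{wk} give a bound made of two Choquet integrals. They show that, for weakly compact classes closed under majorization, it is sharp exactly when the upper prior is concave. Imprecise likelihoods are studied by \citet{lavine} and by \citet[Section 8.5]{walley}, who works with upper and lower likelihood functions; see also \citet{shyam}. The closest work to ours is \citet[Theorem 1]{cshl}. It inserts the pointwise envelopes of a set of bounded likelihoods into the Wasserman--Kadane bound, and states that equality holds for a concave upper prior. Envelopes also underlie the recent predictive bounds of \citet{cpcm}.

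Envelopes are adequate when the likelihood can be chosen separately at each parameter value. Often it cannot. If $y=\theta+e$ and the density $q$ of the noise $e$ is uncertain, then the same $q$ determines $L(\theta)=q(y-\theta)$ for every $\theta$. Raising $L$ in one place forces it down in another. For such sets of likelihood functions the equality in \citet{cshl} fails, already on four points.

Our main result, Theorem \ref{main}, replaces the envelope bound by a smaller one. It bounds the error of the new formula from the other side, and shows that there is no error for a class of likelihood sets that includes both situations above. It also removes the boundedness of the likelihoods, which \citet{cshl} leave for future work, and the closedness of the cores. Theorem \ref{four} makes the formula explicit for the usual models of contaminated noise, where the exact answer adds two Choquet integrals to the two already known. Theorem \ref{converse} shows that the hypotheses and constants of Theorem \ref{main} are the right ones.

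Section \ref{prelim} fixes the notation and defines linking. Section \ref{result} states the results, and Section \ref{concl} discusses what remains open. The proofs are collected in Section \ref{proofs}.

\section{Bayes' Theorem for Upper Probabilities}

\subsection{Preliminaries}\label{prelim}

Let $(\Theta,\cF)$ be a measurable space. Measures are countably additive unless we say otherwise, and $P(f)$ stands for $\int f\,\dd P$. All measures are absolutely continuous with respect to a reference measure $\mu$, and functions are compared $\mu$-almost everywhere. This is no restriction, since $\mu$ may be the counting measure. We will say when $\mu$ has to be $\sigma$-finite.

A nonempty set $\cP$ of probabilities has \emph{upper probability} $\uP(A)=\sup_{P\in\cP}P(A)$ and \emph{lower probability} $\lP(A)=1-\uP(A^c)$. The set of all probabilities $P$ with $P\le\uP$ on $\cF$ is $\core(\uP)$. A set function $v$ is \emph{concave} if
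\[
v(A\cup B)+v(A\cap B)\le v(A)+v(B),\qquad A,B\in\cF .
\]
The core of a concave upper probability will be called a \emph{concave core}. For measurable $f\ge0$, the upper and lower \emph{Choquet integrals} are
\[
\uC_P(f)=\int_0^\infty\uP(f>t)\,\dd t,\qquad \lC_P(f)=\int_0^\infty\lP(f>t)\,\dd t .
\]
Every $P\in\core(\uP)$ satisfies $\lC_P(f)\le P(f)\le\uC_P(f)$.

Let $\cM$ be a set of measures, or a set of non-negative functions, and let $k\ge1$. We call $\cM$ \emph{$k$-linked} if for all $m_1,m_2\in\cM$ and $A\in\cF$ there are $m\in\cM$ and $c>0$ such that
\begin{equation}\label{link}
c\,m\ge m_1\ \text{ on }A,\qquad c\,m\le k\,m_2\ \text{ on }A^c .
\end{equation}
For measures, ``on $A$'' means on every measurable subset of $A$. The \emph{linking constant} $\kappa(\cM)\in[1,\infty]$ is the infimum of all such $k$. We call $\cM$ \emph{linked} if \eqref{link} can always be met with $c=k=1$.

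\begin{remark}
The name is borrowed from the linking property of generalized polymatroids: if such a polyhedron has a point above $\alpha$ and a point below $\beta$, where $\alpha\le\beta$, then it has a point between them \citep[see][]{ft}. Condition \eqref{link} with $c=k=1$ is a special case of that property. It is weaker than rectangularity, which asks for equalities in \eqref{link}.
\end{remark}

\begin{example}[Bands and location models]\label{exloc}
A \emph{band} is a set $\{L:V\le L\le U\}$, where $0\le V\le U<\infty$ are measurable. It is linked, because it contains $L_1\ind_A+L_2\ind_{A^c}$ along with $L_1$ and $L_2$.

Now let $y=\theta+e$ in $\mathbb R^d$, with $\mu$ the Lebesgue measure, and let the law of $e$ range over a concave core. The likelihoods $q(y-\cdot)$ are the densities of $y-e$, whose law again ranges over a concave core. They all integrate to one, so they form a band only when the noise law is precise. By Theorem \ref{main}(c), they always form a linked set.
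\end{example}

\subsection{A sharp Bayes' Theorem for Upper Probabilities}\label{result}

Let $\cP$ be a nonempty set of priors. We allow them to be arbitrary measures, since normalization does not affect Bayes' rule. Let $\sL$ be a nonempty set of measurable functions $L:\Theta\to[0,\infty)$, the plausible likelihoods for the observation $y$. The \emph{upper posterior} is
\[
\uP_y(A)=\sup\left\{\frac{P(L\ind_A)}{P(L)}:\ P\in\cP,\ L\in\sL,\ 0<P(L)<\infty\right\},
\]
with $\sup\emptyset=0$. Lower posteriors follow by conjugacy. Put
\[
N(A)=\sup_{P\in\cP,\,L\in\sL}P(L\ind_A),\qquad D(A)=\inf_{P\in\cP,\,L\in\sL}P(L\ind_{A^c}).
\]
We call $A$ \emph{regular} if $0<N(A)<\infty$ and $D(A)<\infty$, so that the ratios below make sense.

Write $\Phi(a,b)=a/(a+b)$, with $\Phi(\infty,b)=1$. Suppose that $\cP$ consists of probabilities, and let $\lL,\uL:\Theta\to[0,\infty]$ be measurable with $\lL\le L\le\uL$ for all $L\in\sL$. The two bounds of \citet{cshl} are
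\[
W_1(A)=\Phi\Big(\sup_{P\in\cP}P(\uL\ind_A),\ \inf_{P\in\cP}P(\lL\ind_{A^c})\Big),\qquad
W_2(A)=\Phi\Big(\uC_P(\uL\ind_A),\ \lC_P(\lL\ind_{A^c})\Big).
\]

\begin{theorem}[Sharp Bayes' theorem for upper probabilities]\label{main}
Let $A$ be regular, and put $\kappa=\kappa(\cP)\,\kappa(\sL)$.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{twosided}
\frac{N(A)}{N(A)+\kappa D(A)}\ \le\ \uP_y(A)\ \le\ \frac{N(A)}{N(A)+D(A)},
\end{equation}
where the left side is read as $0$ if $\kappa=\infty$.
\item[(b)] If $\cP$ consists of probabilities, the right side of \eqref{twosided} is at most $W_1(A)$, and $W_1(A)\le W_2(A)$.
\item[(c)] Every concave core is linked. Hence, if $\cP$ is a concave core and $\sL$ is linked,
\begin{equation}\label{exact}
\uP_y(A)=\frac{N(A)}{N(A)+D(A)} .
\end{equation}
If moreover $\sL$ is the band with endpoints $\lL$ and $\uL$, this value equals $W_1(A)$ and $W_2(A)$.
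\end{enumerate}
\end{theorem}

Equation \eqref{exact} says that the best case on $A$ and the worst case on $A^c$ may be found separately, although the priors and the likelihoods both carry constraints that involve all of $\Theta$. The last sentence of the theorem recovers the equality of \citet{cshl} when their likelihood class is read as a band. With $\lL=\uL$ it recovers that of \citet{wk}. Intervals of measures are linked too, so part (a) also contains the formula of \citet{dh} for posterior probabilities. The next example shows that \eqref{exact} goes beyond these results.

\begin{example}[Four points]\label{exfour}
Let $\Theta=\{0,1,2,3\}$ and
\[
\cP=\{\tfrac13(1,s,1-s,1):s\in[0,1]\},\qquad \sL=\{\tfrac13(1,1,1-t,t):t\in[0,1]\}.
\]
Both sets are concave cores, and $\sL$ comes from a location model on the integers modulo $4$. The unnormalized posteriors are $\frac19(1,s,(1-s)(1-t),t)$. For $A=\{2,3\}$ we find $N(A)=D(A)=1/9$, so
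\[
\uP_y(A)=\tfrac12,\qquad\text{whereas}\qquad W_1(A)=W_2(A)=\tfrac23
\]
for the pointwise envelopes. Likewise $\uP_y(\{2\})=\uP_y(\{1,2\})=1/2$ and $\uP_y(\{1,2,3\})=2/3$. Thus $\uP_y$ is not concave.
\end{example}

The preservation of concavity stated in \citet[Lemma 2]{cshl} therefore does not extend to such likelihood sets. Even under conditioning on an event, the posteriors of a concave core need not form a core \citep{horie}. The property that does pass from one update to the next is linking.

\begin{lemma}[Preserved linking]\label{preserve}
Let $\sL\cP$ be the set of measures $L\,\dd P$ with $L\in\sL$ and $P\in\cP$. Then $\kappa(\sL\cP)\le\kappa(\sL)\kappa(\cP)$, and $\sL\cP$ is linked if $\sL$ and $\cP$ are. The same holds for the set of products $\sL_1\sL_2$ of two likelihood sets. If $\sL_1$ and $\sL_2$ are linked, so is the set of sums $\sL_1+\sL_2$.
\end{lemma}

\begin{corollary}
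Let $\cP$ be a concave core. Suppose that the likelihood of $n$ observations is $L_1\cdots L_n$, where each $L_i$ is chosen freely in a linked set $\sL_i$. Then \eqref{exact} holds for every $n$ and every regular $A$.
\end{corollary}

The corollary is immediate from Lemma \ref{preserve} and Theorem \ref{main}(c).

We next evaluate $N$ and $D$. Let $\mu$ be $\sigma$-finite and atomless, and let $\uQ$ be a concave upper probability on $\Theta$ that vanishes on $\mu$-null sets. We call $\uQ$ \emph{thin} if for all $B\in\cF$ and $\delta>0$ there is a measurable $S\subset B$ with
\[
\mu(S)<\delta\qquad\text{and}\qquad\uQ(S)>\uQ(B)-\delta .
\]
Take $\eta>0$ and measurable functions $0\le V\le U<\infty$, with $V$ bounded. Consider the contaminated band
\begin{equation}\label{contam}
\sL=\left\{\ell+\eta\,\frac{\dd Q}{\dd\mu}:\ V\le\ell\le U,\ Q\in\core(\uQ)\right\}.
\end{equation}
Let $\overline p$ and $\underline p$ be the essential supremum and infimum of the family of prior densities $\dd P/\dd\mu$, $P\in\cP$.

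\begin{theorem}[Four Choquet integrals]\label{four}
Let $\cP=\core(\uP)$ be a concave core, let $\uQ$ be thin, and let $\sL$ be given by \eqref{contam}. Then, for every regular $A$,
\begin{equation}\label{fourformula}
\uP_y(A)=\frac{\uC_P(U\ind_A)+\eta\,\uC_Q(\overline p\,\ind_A)}
{\uC_P(U\ind_A)+\eta\,\uC_Q(\overline p\,\ind_A)+\lC_P(V\ind_{A^c})+\eta\,\lC_Q(\underline p\,\ind_{A^c})}.
\end{equation}
The numerator is $N(A)$, and the last two terms of the denominator add up to $D(A)$.

Conversely, if a concave $\uQ$ satisfies \eqref{fourformula} for all concave cores $\cP$, all $U,V,\eta$ as above and all regular $A$, then $\uQ$ is thin.
\end{theorem}

The terms without $\eta$ make up the formula for a band. In the two new terms the roles are exchanged: the envelopes of the \emph{prior} are integrated against the upper and lower probability of the \emph{contamination}. For a single prior, treating the noise as if it were the prior is a familiar device, and it reduces a location problem to the setting of \citet{wk} or \citet{wass}. Theorem \ref{four} shows that, when both are imprecise, one prior can nearly attain all four integrals at once.

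\begin{example}[Contaminated noise]\label{exthin}
Let $\mu$ be the Lebesgue measure on $\mathbb R^d$, and let $\Gamma$ be a random nonempty open set with measurable graph. Put $\uQ(B)=\Pr\{\mu(B\cap\Gamma)>0\}$. This is an average of concave set functions, hence concave. To see that it is an upper probability, draw a standard Normal point conditioned on $B\cap\Gamma$ if this set is not null, and on $\Gamma$ otherwise. The law of the point is dominated by $\uQ$ and agrees with it at $B$.

Moreover $\uQ$ is thin. Indeed, $B$ has subsets $S$ of arbitrarily small measure that meet in positive measure every rational ball that $B$ meets in positive measure. Such sets satisfy $\uQ(S)=\uQ(B)$.

The choice $\Gamma=\mathbb R^d$, with $U=V=(1-\eta)q_0(y-\cdot)$, is the gross-error model of \citet{huber} around a bounded density $q_0$. A random cell of a partition into intervals gives a quantile class. A ball of fixed radius around a random point models an additional bounded error.

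For instance, let $P_0$ be the standard Normal law, with density $\varphi$, and let $\uP=\min\{1,2P_0\}$. Take the gross-error model with $q_0=\varphi$ and $\eta=0.05$, and let $y=0$ and $A=\{|\theta|>2\}$. If $z$ is the upper quartile of $P_0$, then
\[
N(A)=1.9\int_{|\theta|>2}\varphi^2\,\dd\theta+0.1\,\varphi(2),\qquad
D(A)=1.9\int_{z<|\theta|\le2}\varphi^2\,\dd\theta ,
\]
and $\uP_y(A)\approx0.042$. Here $\uL=\infty$, so $W_1(A)=W_2(A)=1$. If the contaminating densities are capped, the envelope bounds still tend to $1$ as the cap grows.
\end{example}

We now turn to necessity. For $\sigma$-finite $\mu$, call $\sL$ \emph{standard} if it is a convex, weak$^\star$-compact subset of $L^\infty(\mu)$ whose elements are positive almost everywhere.

\begin{theorem}[Converses]\label{converse}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\cP$ be any nonempty set of probabilities. Equation \eqref{exact} holds for every single bounded likelihood and every regular $A$ if and only if $\uP$ is concave and $\cP$ gives every bounded measurable function the same upper expectation as $\core(\uP)$ does.
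\item[(b)] Let $\sL$ be standard. Equation \eqref{exact} holds for every concave core and every regular $A$ if and only if $\sL$ is linked. Furthermore, for each $1\le k<\kappa(\sL)$ there are a single prior and a regular $A$ with
\[
\uP_y(A)<\frac{N(A)}{N(A)+kD(A)} .
\]
\item[(c)] Let $\sL$ be standard, with essential envelopes $\lL$ and $\uL$. Let $\cP$ be a concave core whose densities have a common minorant $g>0$, and suppose that neither $A$ nor $A^c$ is null. Then $\uP_y(A)=W_1(A)$ if and only if $\uL\ind_A+\lL\ind_{A^c}\in\sL$.
\end{enumerate}
\end{theorem}

Part (a) extends the converse of \citet{wk}: agreement with the core is now a conclusion, and compactness is not needed. Part (b) shows that the factor $\kappa(\sL)$ in \eqref{twosided} is optimal for each standard $\sL$. Its proof, with $L^1$ and $L^\infty$ exchanged, shows the same for $\kappa(\cP)$ when the priors have positive densities that form a convex, weakly compact subset of $L^1(\mu)$. Part (c) determines, event by event, when the envelope bound is exact.

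Finally, one may ask whether a formula like \eqref{fourformula} exists whenever $\cP$ and $\sL$ are both concave cores. A Choquet integral on $n$ points uses at most $n$ values of $\uP$. The next result therefore rules out any formula that reads the prior through polynomially many such integrals.

\begin{proposition}\label{hard}
Let $m\ge2$ and $\delta>0$. On $2m+1$ points there are a concave core $\sL$ and an event $A$ with the following property. Any deterministic procedure that estimates $\uP_y(A)$ from fewer than $\binom{2m}{m}$ values of $\uP$ errs by at least $1/2-\delta$ for some concave core $\cP$.
\end{proposition}

\section{Conclusion}\label{concl}

Bayes' theorem for upper probabilities is governed by one condition, linking, which applies to priors and likelihoods alike and is preserved by updating. It gives exact upper posteriors in models where pointwise envelopes are too coarse, and a closed form for contaminated noise under any concave upper prior.

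One natural case remains open. If several observations share one unknown noise density, the likelihoods $\prod_i q(y_i-\cdot)$ are not covered by Lemma \ref{preserve}, and we obtain only the bounds \eqref{twosided}. In view of Proposition \ref{hard}, it would also be useful to find further classes for which $N$ and $D$ are easy to compute.

\section{Proofs}\label{proofs}

We rely on the following classical fact; see \citet{schmeidler} or \citet[Chapter 10]{denneberg}.
\begin{quote}
(F) If $v:\cF\to[0,\infty)$ is monotone and concave, with $v(\emptyset)=0$, then there is a finitely additive $\lambda$ with $0\le\lambda\le v$ and $\lambda(\Theta)=v(\Theta)$.
\end{quote}
We begin with two lemmas. The first adapts the truncation of a polymatroid by a box \citep{edmonds,ft}. Here the box also supplies countable additivity, which is why we need no compactness. The symbols $\wedge$ and $\vee$ denote the lattice operations on measures.

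\begin{lemma}\label{exchange}
Let $\uP$ be a concave upper probability, $P_1,P_2\in\core(\uP)$ and $A\in\cF$. There is $P\in\core(\uP)$ with $P\ge P_1$ on $A$, $P\le P_2$ on $A^c$, and $P_1\wedge P_2\le P\le P_1\vee P_2$.
\end{lemma}

\begin{proof}
Let $\alpha$ equal $P_1$ on $A$ and $P_1\wedge P_2$ on $A^c$. Let $\beta$ equal $P_1\vee P_2$ on $A$ and $P_2$ on $A^c$. Then $\alpha\le P_1\le\uP$, $\beta\ge P_2$, and $\gamma=\beta-\alpha$ is a finite measure. It suffices to find an element of the core between $\alpha$ and $\beta$. Define
\[
v(B)=\inf_{C\in\cF}\big\{\uP(C)-\alpha(C)+\gamma(B\setminus C)\big\}.
\]
This function is non-negative and monotone. Taking $C=\emptyset$ and $C=B$ gives $v\le\gamma$ and $v\le\uP-\alpha$. It is concave, because $\uP-\alpha$ is concave and
\[
\ind_{(B\cup B')\setminus(C\cup C')}+\ind_{(B\cap B')\setminus(C\cap C')}\le\ind_{B\setminus C}+\ind_{B'\setminus C'} .
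\]
Since $\uP(C)+\beta(C^c)\ge P_2(\Theta)=1$, with equality at $C=\Theta$, we have
\[
v(\Theta)=\inf_C\{\uP(C)+\beta(C^c)\}-\alpha(\Theta)=1-\alpha(\Theta).
\]
Take $\lambda$ from (F). It is countably additive because $0\le\lambda\le\gamma$. Then $P=\alpha+\lambda$ is a probability with $P\le\uP$ and $\alpha\le P\le\beta$.
\end{proof}

The second lemma is classical for bounded functions and the finitely additive core \citep{schmeidler}. We need it for unbounded functions and the countably additive core.

\begin{lemma}\label{choquet}
Let $\uP$ be a concave upper probability and let $f:\Theta\to[0,\infty)$ be measurable. Then the supremum and the infimum of $P(f)$ over $\core(\uP)$ are $\uC_P(f)$ and $\lC_P(f)$.
\end{lemma}

\begin{proof}
Let $B_n\uparrow\Theta$ and let $\epsilon_n>0$ tend to $0$. We first find $P\in\core(\uP)$ with
\begin{equation}\label{chain}
P(B_n)\ge\uP(B_n)-\epsilon_n\qquad\text{for all }n\ge1.
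\end{equation}
Choose $R_n$ in the core with $R_n(B_n)\ge\uP(B_n)-\epsilon_n$, and put $P_1=R_1$. By Lemma \ref{exchange}, choose $P_{n+1}$ in the core with $P_{n+1}\ge P_n$ on $B_n$ and $P_{n+1}\le R_{n+1}$ on $B_n^c$. As $B_{n+1}^c\subset B_n^c$, we get $P_{n+1}(B_{n+1})\ge R_{n+1}(B_{n+1})$. The measures $P_n(\cdot\cap B_n)$ increase to a measure $P\le\uP$ that satisfies \eqref{chain}. Since $\uP(B_n)\to1$, it is a probability.

Fix $h>0$. With $B_n=\{f\le nh\}$ and $\epsilon_n=2^{-n}$, the measure in \eqref{chain} satisfies
\[
P(f)\le h+h\sum_{n\ge1}P(f>nh)\le 2h+h\sum_{n\ge1}\lP(f>nh)\le 2h+\lC_P(f).
\]
Next apply \eqref{chain}, with arbitrarily small errors, to the chain $\{f>jh\}\subset\dots\subset\{f>h\}$ followed by copies of $\Theta$. This gives $\sup_PP(f)\ge h\sum_{n=1}^j\uP(f>nh)$. Letting $j\to\infty$ yields $\sup_PP(f)\ge\uC_P(f)-h$. Now let $h\to0$. The reverse inequalities were noted in Section \ref{prelim}.
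\end{proof}

\begin{proof}[Proof of Lemma \ref{preserve}]
Let $\sL$ be $k$-linked and let $\cP$ be $k'$-linked. Given $L_1,L_2$, $P_1,P_2$ and $A$, choose $(L,c)$ and $(P,c')$ as in \eqref{link}. Then $cc'L\,\dd P\ge L_1\,\dd P_1$ on $A$, and $cc'L\,\dd P\le kk'L_2\,\dd P_2$ on $A^c$. So $\sL\cP$ is $kk'$-linked, and it is linked if all four constants can be taken to be $1$. The argument for products of functions is identical. For sums of linked sets, add the inequalities instead of multiplying them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) The function $\Phi$ is nondecreasing in its first argument and nonincreasing in its second. Every posterior probability of $A$ has the form $\Phi(P(L\ind_A),P(L\ind_{A^c}))$, and the upper bound follows.

For the lower bound let $\kappa<k<\infty$, so that $\sL\cP$ is $k$-linked by Lemma \ref{preserve}. Take $m_1,m_2\in\sL\cP$ with $m_1(A)>0$ and $m_2(A^c)<\infty$, and let $m,c$ satisfy \eqref{link}. Then $0<m(A)\le N(A)<\infty$ and $m(A^c)<\infty$, so $m$ normalizes to a posterior. Hence
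\[
\uP_y(A)\ge\Phi\big(c\,m(A),c\,m(A^c)\big)\ge\Phi\big(m_1(A),k\,m_2(A^c)\big).
\]
Let $m_1(A)\to N(A)$, $m_2(A^c)\to D(A)$ and $k\to\kappa$.

(b) Apply the monotonicity of $\Phi$ to
\begin{equation}\label{compare}
N(A)\le\sup_{P\in\cP}P(\uL\ind_A)\le\uC_P(\uL\ind_A),\qquad
D(A)\ge\inf_{P\in\cP}P(\lL\ind_{A^c})\ge\lC_P(\lL\ind_{A^c}).
\end{equation}

(c) Concave cores are linked by Lemma \ref{exchange}, so \eqref{exact} follows from (a). For a band, the first inequality in each chain of \eqref{compare} is an equality because $\uL,\lL\in\sL$. The second is an equality by Lemma \ref{choquet}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{four}]
The set \eqref{contam} is a sum of two linked sets. So \eqref{exact} holds, whether or not $\uQ$ is thin, and it remains to compute $N(A)$ and $D(A)$. For a prior $P$ with density $p$, Lemma \ref{choquet} applied to $\uQ$ gives
\begin{equation}\label{inner}
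\begin{aligned}
\sup_{L\in\sL}P(L\ind_A)&=P(U\ind_A)+\eta\,\uC_Q(p\ind_A),\\
\inf_{L\in\sL}P(L\ind_{A^c})&=P(V\ind_{A^c})+\eta\,\lC_Q(p\ind_{A^c}).
\end{aligned}
\end{equation}
We will also use that, for countably many measurable sets $E_n\subset B_n$,
\begin{equation}\label{union}
\uQ\Big(\bigcup_nB_n\Big)-\uQ\Big(\bigcup_nE_n\Big)\le\sum_n\big(\uQ(B_n)-\uQ(E_n)\big).
\end{equation}
Indeed, for $E\subset B$ and any $H$, concavity and monotonicity give $\uQ(B\cup H)-\uQ(E\cup H)\le\uQ(B)-\uQ(E)$. This proves \eqref{union} for finite unions. The general case follows because an upper envelope of measures is continuous from below.

Suppose that $\uQ$ is thin. Identify $\cP$ with its set of densities, which is closed in $L^1(\mu)$ and hence a complete metric space. We show that, for a dense set of priors, $p$ may be replaced by its envelopes in \eqref{inner}.

\emph{Step 1.} Let $P'\in\cP$ have density $p'$, let $I$ be $(t,\infty)$ or $(-\infty,t)$, and let $B\subset\{p'\in I\}$ be measurable. We claim that, for each $\delta>0$,
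\[
O=\big\{p\in\cP:\ \uQ(B\cap\{p\in I\})>\uQ(B)-\delta\big\}
\]
is open and dense in $\cP$.

For $Q\in\core(\uQ)$, the map $p\mapsto Q(B\cap\{p\in I\})$ is lower semicontinuous. This follows from Fatou's lemma along almost everywhere convergent subsequences, since $I$ is open and $Q\ll\mu$. The supremum of these maps is lower semicontinuous as well, so $O$ is open.

For density, fix $R\in\cP$. Choose $S\subset B$ with $\uQ(S)>\uQ(B)-\delta$ and $\mu(S)$ as small as we like. If $I=(t,\infty)$, Lemma \ref{exchange} gives $P\in\cP$ with $P\ge P'$ on $S$, $P\le R$ on $S^c$ and $P\le P'\vee R$. Then
\[
\|P-R\|_1=2(P-R)^+(\Theta)\le2P'(S).
\]
If $I=(-\infty,t)$, the same lemma gives $P\in\cP$ with $P\ge R$ on $S^c$ and $P\le P'$ on $S$. Then
\[
\|P-R\|_1=2(R-P)^+(\Theta)\le2R(S).
\]
In both cases $p\in I$ almost everywhere on $S$, so $p\in O$. By absolute continuity, $P'(S)$ and $R(S)$ tend to $0$ with $\mu(S)$. This proves the claim.

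\emph{Step 2.} As $\mu$ is $\sigma$-finite, there are $p_1,p_2,\ldots\in\cP$ with $\sup_np_n=\overline p$ and $\inf_np_n=\underline p$. For all $n$ and all rational $t,\delta>0$, apply Step 1 with $p'=p_n$ to the two pairs
\[
B=A\cap\{p_n>t\},\ I=(t,\infty),\qquad\text{and}\qquad B=\{p_n<t\},\ I=(-\infty,t).
\]
By Baire's theorem, the intersection $\mathcal G$ of the resulting open sets is dense in $\cP$. Each $p\in\mathcal G$ satisfies $\uQ(B\cap\{p\in I\})=\uQ(B)$ for all these pairs. Take unions over $n$ in \eqref{union}, adding $E_0=B_0=A$ in the second case. Since $\underline p\le p\le\overline p$, we obtain, for all rational $t>0$,
\[
\uQ(A\cap\{p>t\})=\uQ(A\cap\{\overline p>t\}),\qquad
\uQ(A\cup\{p<t\})=\uQ(A\cup\{\underline p<t\}).
\]
By conjugacy, the second identity says that $\underline Q(p\ind_{A^c}\ge t)=\underline Q(\underline p\ind_{A^c}\ge t)$. Monotone functions that agree on the rationals have the same integral, and a Choquet integral is unchanged if $>$ is replaced by $\ge$. Therefore
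\begin{equation}\label{generic}
\uC_Q(p\ind_A)=\uC_Q(\overline p\,\ind_A),\qquad\lC_Q(p\ind_{A^c})=\lC_Q(\underline p\,\ind_{A^c}),\qquad p\in\mathcal G .
\end{equation}

\emph{Step 3.} From \eqref{inner} and $\underline p\le p\le\overline p$ we get
\[
N(A)\le\uC_P(U\ind_A)+\eta\,\uC_Q(\overline p\,\ind_A),\qquad
D(A)\ge\lC_P(V\ind_{A^c})+\eta\,\lC_Q(\underline p\,\ind_{A^c}).
\]
The map $P\mapsto P(U\ind_A)$ is lower semicontinuous by Fatou's lemma, and $P\mapsto P(V\ind_{A^c})$ is continuous because $V$ is bounded. So the supremum of the first and the infimum of the second are the same over $\mathcal G$ as over $\cP$. By Lemma \ref{choquet} they equal $\uC_P(U\ind_A)$ and $\lC_P(V\ind_{A^c})$. Together with \eqref{inner} and \eqref{generic}, this turns both inequalities into equalities and proves \eqref{fourformula}.

\emph{The converse.} We check the condition that defines thinness at each set $A$. It is trivial if $\uQ(A)=0$. Suppose that $\uQ(A)>0$ and $\mu(A^c)>0$, and let $0<\delta<\min\{1,\mu(A)\}$. Fix a bounded $p_0\ge0$ that vanishes on $A$ and has integral $1-\delta$. The densities $p_0+h$, with $0\le h\le\ind_A$ and $\int h\,\dd\mu=\delta$, form the core of the concave upper probability
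\[
\uP(B)=\int_Bp_0\,\dd\mu+\min\{\mu(A\cap B),\delta\}.
\]
Since $\mu$ is $\sigma$-finite and atomless, $\overline p=1$ on $A$.

Take $U=V=\ind_{A^c}$ and $\eta=1$. By \eqref{inner},
\[
N(A)=\sup_h\uC_Q(h)\in(0,1],\qquad D(A)=1-\delta+\lC_Q(p_0)\in(0,\infty).
\]
The right side of \eqref{fourformula} is $\Phi(\uQ(A),D(A))$, so comparison with \eqref{exact} gives $N(A)=\uQ(A)$. Choose $h$ with $\uC_Q(h)>\uQ(A)-\sqrt\delta$, and put $S=A\cap\{h>\sqrt\delta\}$. Markov's inequality gives $\mu(S)\le\sqrt\delta$. Also $\uC_Q(h)\le\sqrt\delta+\uQ(S)$, so $\uQ(S)>\uQ(A)-2\sqrt\delta$, as required.

If $\mu(A^c)=0$, split $A$ into two sets of positive measure, treat each as above, and use \eqref{union}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
We use one observation throughout. Let $0<a_*,b_*<\infty$, and consider a family of pairs $(a,b)$ with $0\le a\le a_*$ and $b\ge b_*$. Then
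\begin{equation}\label{obs}
\sup\Phi(a,b)=\Phi(a_*,b_*)\iff\sup(a-b)=a_*-b_* ,
\end{equation}
because each side holds exactly when some sequence of pairs converges to $(a_*,b_*)$.

(a) Let $\uE$ and $\lE$ be the upper and lower expectations of $\cP$. A bounded likelihood $L$ and an event $A$ determine $f=L\ind_A-L\ind_{A^c}$, with $N(A)=\uE(f^+)$ and $D(A)=\lE(f^-)$. Every bounded measurable $f$ arises in this way. Consider the identity
\begin{equation}\label{split}
\uE(f)=\uE(f^+)-\lE(f^-).
\end{equation}
A concave core satisfies it by Lemma \ref{exchange}, and hence so does any $\cP$ with the same upper expectations. It provides $P_n\in\cP$ with $P_n(f^+)\to N(A)$ and $P_n(f^-)\to D(A)$, which proves \eqref{exact}.

Conversely, assume \eqref{exact}. Then \eqref{split} holds whenever $\lE(f^-)>0$: by \eqref{obs} if $\uE(f^+)>0$, and trivially otherwise. If $\lE(f^-)=0$, let $c\ge0$ be the largest number with $\lE((f-c)^-)=0$. Identity \eqref{split} holds for $f-c'$ when $c'>c$, and so, by continuity, for $f-c$. Hence
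\[
\uE(f)=c+\uE((f-c)^+)\ge\uE(f^+)\ge\uE(f),
\]
and \eqref{split} holds for $f$ too. Applying it to $f-t$ gives
\[
\uE(f)=\uE(\min\{f,t\})+\uE((f-t)^+)\qquad\text{for all real }t.
\]
By induction on the number of values, $\uE(f)=\uC_P(f)$ for simple $f\ge0$. Uniform approximation extends this to bounded $f\ge0$. In particular,
\[
\uP(A\cup B)+\uP(A\cap B)=\uE(\ind_A+\ind_B)\le\uP(A)+\uP(B).
\]
So $\uP$ is concave. By Lemma \ref{choquet}, its core has upper expectation $\uE$ on bounded non-negative functions, and thus on all bounded functions.

(b) Linking is sufficient by Theorem \ref{main}(c). For the other claims, given $L_1,L_2\in\sL$, $A\in\cF$ and $k\ge1$, put
\[
G=L_1\ind_A+kL_2\ind_{A^c},\qquad K=\{h\in L^\infty(\mu):h\ge0\text{ on }A,\ h\le0\text{ on }A^c\}.
\]
The cone $K$ is convex and weak$^\star$-closed. If $f\in L^1(\mu)$ and $h\mapsto\int fh\,\dd\mu$ is bounded below on $K$, then $f\ge0$ on $A$ and $f\le0$ on $A^c$.

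Suppose that $\sL$ is not linked. Then $\sL$ is disjoint from $G+K$ for some $L_1,L_2,A$ and $k=1$. By strict separation there is $f$ with $\|f\|_1=1$, with the signs just described, and with $\max_{L\in\sL}\int fL\,\dd\mu<\int fG\,\dd\mu$. The single prior $P$ with density $|f|$ is a concave core, and
\[
\max_{L\in\sL}\big\{P(L\ind_A)-P(L\ind_{A^c})\big\}<N(A)-D(A).
\]
This is impossible if $N(A)=0$. It is also impossible if $D(A)=0$, since that minimum is attained at a positive function, which forces $P(A^c)=0$. Both numbers are finite by compactness. So $A$ is regular, and \eqref{exact} fails by \eqref{obs}.

Now let $1\le k<\kappa(\sL)$, and let $L_1,L_2,A$ be such that \eqref{link} has no solution. Neither $A$ nor $A^c$ is null, for otherwise $L_2$ or $L_1$ would be a solution. The convex cone $H=\{tG+h:t\ge0,\ h\in K\}$ is disjoint from $\sL$. Indeed, a common point with $t>0$ would solve \eqref{link} with $c=1/t$, and one with $t=0$ would vanish on $A^c$.

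The cone $H$ is also weak$^\star$-closed. If a net $t_iG+h_i$ converges, integrating it over $A$ against a positive integrable function shows that $t_i$ is eventually bounded. Along a subnet $t_i$ converges, and then $h_i$ converges in $K$.

Strict separation now gives $f$ with $\|f\|_1=1$ and $\epsilon>0$ such that $\int fL\,\dd\mu\le-\epsilon$ on $\sL$ and $\int fh\,\dd\mu\ge0$ on $H$. For the prior $P$ with density $|f|$, this means
\[
P(L\ind_{A^c})\ge P(L\ind_A)+\epsilon\quad\text{for all }L\in\sL,\qquad P(L_1\ind_A)\ge kP(L_2\ind_{A^c}).
\]
Hence $N(A)\ge kD(A)\ge k\epsilon>0$, and
\[
\uP_y(A)\le\frac{N(A)}{2N(A)+\epsilon}<\frac12\le\frac{N(A)}{N(A)+kD(A)} .
\]

(c) Put $L_A=\uL\ind_A+\lL\ind_{A^c}$, $a_*=\sup_PP(\uL\ind_A)$ and $b_*=\inf_PP(\lL\ind_{A^c})$. A weak$^\star$-compact set is norm bounded, so $A$ is regular and $0<a_*<\infty$. If $L_A\in\sL$, Theorem \ref{main}(c) applied to $\{L_A\}$ gives $\uP_y(A)\ge W_1(A)$, and equality follows from parts (a) and (b) of that theorem.

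Conversely, let $\uP_y(A)=W_1(A)$. By compactness and positivity, $D(A)\ge\min_{L\in\sL}\int_{A^c}Lg\,\dd\mu>0$. So $\uP_y(A)<1$, and therefore $b_*>0$. By \eqref{obs} there are $P_n\in\cP$ and $L_n\in\sL$ with $P_n(L_n\ind_A)\to a_*$ and $P_n(L_n\ind_{A^c})\to b_*$. Then
\[
\int|L_n-L_A|\,g\,\dd\mu\le P_n(|L_n-L_A|)\le a_*-P_n(L_n\ind_A)+P_n(L_n\ind_{A^c})-b_*\longrightarrow0 .
\]
A subsequence of $L_n$ converges to $L_A$ almost everywhere, and hence weak$^\star$ by dominated convergence. Thus $L_A\in\sL$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{hard}]
We hide one set among many, as in oracle lower bounds for matroids \citep{jk}. Let $\Theta=\{0\}\cup E$ with $|E|=2m$, and let $A=\{0\}$. Let $\sL$ consist of the probability vectors with $L(0)=1/2$ and $L\le1/(2m)$ on $E$. It is the core of the concave function $B\mapsto\frac12\ind_B(0)+\min\{|B\cap E|,m\}/(2m)$. Its extreme points equal $1/(2m)$ on an $m$-element subset of $E$ and vanish on the rest of $E$.

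For $B\subset E$, put $r_0(B)=1-1/(2m)$ if $|B|=m$, and $r_0(B)=\min\{|B|/m,1\}$ otherwise. For $S\subset E$ with $|S|=m$, let $r_S$ agree with $r_0$ except that $r_S(S)=1$. For each of these functions, adding a point to $B$ raises the value by
\[
\tfrac1m\ \text{ if }|B|\le m-2,\qquad
\tfrac1m\text{ or }\tfrac1{2m}\ \text{ if }|B|=m-1,\qquad
\tfrac1{2m}\text{ or }0\ \text{ if }|B|=m,
\]
and by $0$ if $|B|>m$. So they are monotone and concave. On a finite set, a normalized, monotone, concave set function is the upper envelope of its core \citep{shapley}. For $0<\tau<1$, consider the upper priors
\[
\uP(B)=\tau\ind_B(0)+(1-\tau)\,r(B\cap E),\qquad r=r_0\text{ or }r=r_S .
\]
In all cases $N(A)=\tau/2$.

For $r=r_0$, every prior gives mass at least $(1-\tau)/(2m)$ to every $m$-element subset of $E$. Hence $D(A)\ge(1-\tau)/(4m^2)$ and $\uP_y(A)\le2m^2\tau/(1-\tau)$, which is at most $2\delta$ for small $\tau$. For $r=r_S$, the core contains the prior that spreads the mass $1-\tau$ uniformly on $S$, and some $L\in\sL$ vanishes on $S$. Hence $\uP_y(A)=1$.

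Run the procedure with $r=r_0$. Since it asks for fewer than $\binom{2m}{m}$ values, some $m$-element set $S$ differs from $B\cap E$ for every queried $B$. The procedure then returns the same number for $r_0$ and for $r_S$, and one of its two errors is at least $1/2-\delta$.
\end{proof}

\end{document}
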